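# Learning a network and its interaction kernel from few snapshots with alternating least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the joint recovery of a weighted directed network on $N$ agents and of their interaction kernel from $M$ independent snapshots of positions and velocities. Lang, Wang, Lu and Maggioni observed that alternating least squares (ALS) solves this nonconvex problem once there are about as many observations as unknowns, and they left its convergence as an open problem. We prove that ALS, started from the complete graph and run with a Sobolev constraint on the kernel, converges linearly once $M\gtrsim (k+p/N)\log^4(MN)$. Here $p$ is the dimension of the hypothesis space and $k$ is the maximal in-degree. This sample size is optimal up to the logarithm. For dense networks it is the conjectured threshold. For sparse networks it is much smaller, although the algorithm neither knows $k$ nor penalizes sparsity. All iterations use the same data, and without noise the limit is the true pair. With noise and $M\gtrsim N\log^4(MN)$, the shape of the kernel is learned at the minimax rate of the problem in which the network is known.

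## 1 Introduction

In opinion dynamics, oscillator networks and animal groups, two things determine the motion: who influences whom, and the law of that influence. A basic model for $N$ agents in $\mathbb R^d$ is

$$\dot x_i=\sum_{j\ne i}a_{ij}\,\Phi(x_j-x_i),\qquad i=1,\dots,N, \tag{1}$$

with weights $a_{ij}\ge0$ and an interaction kernel $\Phi:\mathbb R^d\to\mathbb R^d$. The right side is a message passing layer. Learning both $a$ and $\Phi$ is therefore a basic instance of relational inference (Kipf et al., 2018), in which the graph and the message function are both unknown.

Lang et al. (2024) fit (1) by alternating least squares, with $\Phi$ in a space of dimension $p$. For fixed $d$ and a fixed number of observation times, their experiments indicate success from $M\asymp(N^2+p)/N$ samples. They pose the convergence of ALS as an open problem, both at this sample size and for large samples.

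There are three difficulties. First, the loss can have spurious local minima even with infinite data. Second, the $N$ equations of a snapshot share the same positions, yet the conjectured threshold requires each to count as a separate sample. Third, each velocity contains a mean-field part that can be $\sqrt N$ times larger than the fluctuations that identify individual edges.

### 1.1 Overview of the algorithm and the results

We observe positions $X_i^m$, for $m\le M$ and $i\le N$, drawn independently from a law $\mu$, together with the velocities

$$Y=\mathcal A(a^*,\Phi^*)+\sigma\xi+w,\qquad \mathcal A(a,\varphi)_i^m:=\sum_{j\ne i}a_{ij}\,\varphi(X_j^m-X_i^m). \tag{2}$$

The array $\xi$ is standard Gaussian and independent of the positions. The array $w$ is a small arbitrary perturbation, such as approximation error.

The algorithm first fits the kernel as if the network were complete. This model is wrong, but exchangeability makes its population fit a positive multiple of $\Phi^*$ for every network. The algorithm then alternates between nonnegative least squares for the network and constrained least squares for the kernel.

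Suppose each row of $a^*$ has at most $k$ nonzero entries, $w=0$, and $M\gtrsim(k+p/N)\log^4(MN)$. Then the iterates satisfy (Theorem 12)

$$\frac1N\|\hat a_t-a^*\|_F^2+\|\hat\Phi_t-\Phi^*\|_{L^2}^2\ \lesssim\ e^{-ct}+\sigma^2\,\frac{Nk\log(eN/k)+p}{MN}.$$

### 1.2 Literature review and what is new

**Existing work on particle systems.** For the complete graph, the learning theory of interaction kernels rests on a coercivity condition (Lu et al., 2019). Feng et al. (2021) analyze the kernel ridge estimator, and Wang et al. (2023) obtain minimax rates in $M$. Our first step is such a ridge estimator, applied to data from an arbitrary network.

For unknown networks, Lang et al. (2024) prove identifiability and well-posedness under coercivity conditions. They also prove asymptotic normality of a second estimator, ORALS. It solves a regression with $(N-1)p$ unknowns per agent, and so needs $M\gtrsim Np$. Lang et al. (2026) treat several kernel types and bound the estimation error under an assumed restricted isometry property. Liu et al. (2026) add local drifts and prove identifiability. To our knowledge, neither convergence of ALS nor recovery at the conjectured sample size was known.

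**Existing work on alternating minimization.** Guarantees are available for matrix sensing under restricted isometry (Jain et al., 2013) and for Gaussian measurements (Lee and Stöger, 2023; Chandrasekher et al., 2022). Lee et al. (2018) treat sparse factors with a few dominant entries. These results do not cover the dependent design (2).

Our contributions are as follows.

- We prove linear convergence at the conjectured sample size, up to a logarithm, without sample splitting. The coercivity and isometry properties that we need are proved from the model.
- We replace $N^2+p$ by $Nk+p$, which is optimal. When $p\lesssim N$, a network of bounded in-degree and its kernel are recovered from a number of snapshots polylogarithmic in $N$.
- Once $M\gtrsim (N+p/N)\log^4(MN)$, an unconstrained network step removes the $N^2$ unknown weights from the error bound for the normalized kernel (Theorem 14 and Corollary 15).

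Several ideas in the proofs are borrowed. A sign constraint can act as an $\ell^1$ penalty (Slawski and Hein, 2013; Meinshausen, 2013). We bound the nonlinearity by a tangential cone condition (Hanke et al., 1995), which we verify by a Fourier superposition as in Barron (1993). Our concentration argument combines decoupling (de la Peña and Giné, 1999) with the chaining method of Rudelson and Vershynin (2008).

### 1.3 Outline of the paper

Section 2 presents the algorithm and Section 3 its error analysis. Appendix A proves the probabilistic lemmas. Appendix B states the standard results that we use.

### 1.4 Notation and preliminaries

**Notation.** For a vector $v$, we write $|v|$ and $|v|_1$ for its Euclidean and $\ell^1$ norms, and $\Sigma v$ for the sum of its entries. All $N\times N$ matrices have zero diagonal, and $b_i$ is the $i$-th row of $b$.

For functions $\mathbb R^d\to\mathbb R^d$, the norms of $L^2$, of the Sobolev space $H^s$ and of $L^2(\mu)$ are $\|\cdot\|$, $\|\cdot\|_s$ and $\|\cdot\|_\mu$. Put $n=MN$ and $L=\log n$. For arrays, $\langle u,v\rangle_n=\frac1n\sum_{m,i}u_i^m\cdot v_i^m$, with norm $\|\cdot\|_n$.

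Fix $s>d/2$, a closed ball $D$ centered at the origin, and constants $\kappa,R\ge1$.

**Assumption 1.** The law $\mu$ has a bounded and almost everywhere positive density, also denoted by $\mu$.

**Assumption 2.** The hypothesis space $\mathcal H\subset H^s$ has dimension $p$. Its elements are supported in $D$ and satisfy $\|\varphi\|_\infty^2\le\kappa p\|\varphi\|^2$. The true kernel satisfies $\Phi^*\in\mathcal H$, $\|\Phi^*\|=1$ and $\|\Phi^*\|_s\le R$.

**Assumption 3.** The rows of $a^*$ are nonnegative unit vectors with at most $k\le N-1$ nonzero entries. Moreover $\sigma\le\kappa$ and $\|w\|_n^2\le\kappa n^{-1/2}$.

Spline and wavelet spaces satisfy the sup-norm inequality. The row normalization is that of Lang et al. (2024), and out-degrees are unrestricted. The condition $\|\Phi^*\|=1$ only fixes units, since the algorithm commutes with rescaling of $Y$.

**Constants.** Fix $\delta\in(0,1)$. Constants $C,c>0$ depend only on $d,s,D,\mu,\kappa,R,\delta$. An event is *likely* if its probability is at least $1-\delta/20$. Each theorem uses fewer than twenty such events. Throughout we assume

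$$\eta:=L^2\sqrt{\frac{kN+p}{n}}\le\eta_0,\qquad\text{that is,}\qquad M\ge\eta_0^{-2}\Big(k+\frac pN\Big)\log^4(MN). \tag{3}$$

The constant $\eta_0$ depends on the same parameters and is chosen last, small enough in terms of the other constants.

## 2 Alternating least squares from the complete graph

Let $\mathcal E(a,\Phi)=\|Y-\mathcal A(a,\Phi)\|_n^2$, and let $a^\circ_{ij}=1/(N-1)$ be the complete graph. Let $\mathcal C$ be the cone of nonnegative matrices.

**Step 1.** With $\lambda=L^2/M+n^{-1/2}$, compute

$$\Phi_0=\arg\min_{\Phi\in\mathcal H}\ \mathcal E(a^\circ,\Phi)+\lambda\|\Phi\|_s^2 .$$

Put $R_0=2R+\|\Phi_0\|_s/\|\Phi_0\|$ and define the closed convex cone

$$\mathcal K=\big\{\Phi\in\mathcal H:\ \|\Phi\|_s\le R_0\langle\Phi,\Phi_0\rangle/\|\Phi_0\|\big\},$$

which contains $\Phi_0$.

**Step 2.** For $t=0,1,\dots$, choose any minimizers

$$a_t\in\arg\min_{a\in\mathcal C}\mathcal E(a,\Phi_t),\qquad \Phi_{t+1}\in\arg\min_{\Phi\in\mathcal K}\mathcal E(a_t,\Phi).$$

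**Step 3.** With $\nu_t=\|a_t\|_F/\sqrt N$, output $\hat a_t=a_t/\nu_t$ and $\hat\Phi_t=\nu_t\Phi_t$.

The algorithm does not use $\mu$, $k$ or $\sigma$. An iteration solves $N$ nonnegative least squares problems and one least squares problem over a second-order cone in dimension $p$.

Write $\alpha_i=\Sigma a_i^*\in[1,\sqrt k]$ and $\bar\alpha=\frac1N\sum_i\alpha_i$. The next lemma explains Step 1.

**Lemma 4.** *For every $\varphi\in\mathcal H$, $\ \mathbb E\langle\mathcal A(a^*-\bar\alpha a^\circ,\Phi^*),\mathcal A(a^\circ,\varphi)\rangle_n=0$.*

*Proof.* By exchangeability, $\mathbb E[\Phi^*(X_j^m-X_i^m)\cdot\mathcal A(a^\circ,\varphi)_i^m]$ is the same for all $m$ and all $i\ne j$. The entries of $a^*-\bar\alpha a^\circ$ sum to zero. ∎

**Remark.** The algorithm differs from that of Lang et al. (2024) in three ways. They start from a random kernel, they do not impose $\mathcal K$, and they normalize every row after each network step. Our theorems concern the version above.

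## 3 Error analysis

### 3.1 Preliminaries

Split a kernel into its mean field and its fluctuation:

$$T\varphi(x)=\int\varphi(y-x)\mu(y)\,dy,\qquad \tilde\varphi(x,y)=\varphi(y-x)-T\varphi(x).$$

Given $X_i$, the fluctuations due to different agents are independent and centered. Hence, for any kernels $\varphi_j$,

$$\mathbb E\Big|\sum_{j\ne i}\varphi_j(X_j-X_i)\Big|^2=\sum_{j\ne i}\mathbb E|\tilde\varphi_j(X_1,X_2)|^2+\Big\|\sum_{j\ne i}T\varphi_j\Big\|_\mu^2. \tag{4}$$

This decomposition underlies the coercivity conditions of Lu et al. (2019) and Lang et al. (2024).

**Lemma 5.** *The following hold for $\varphi\in L^2(D)$.*

*(a) $\|T\varphi\|_\infty+\sup_y\|\tilde\varphi(\cdot,y)\|_\mu\le C\|\varphi\|$, and $T:L^2(D)\to L^2(\mu)$ is Hilbert–Schmidt and injective.*

*(b) $c\|\varphi\|^2\le\mathbb E|\tilde\varphi(X_1,X_2)|^2\le C\|\varphi\|^2$.*

*(c) For each $K$, $\ \sup\{\|\varphi\|:\|\varphi\|_s\le K,\ \|T\varphi\|_\mu\le\epsilon\}\to0$ as $\epsilon\to0$. In particular $\|T\Phi^*\|_\mu\ge c$.*

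*Proof.* The upper bounds in (a) and (b) follow from Cauchy–Schwarz and the boundedness of $\mu$. The operator $T$ is Hilbert–Schmidt because $\iint\mu(x+z)^2\mu(x)\,dz\,dx<\infty$.

Suppose $T\varphi=0$ in $L^2(\mu)$. Then $T\varphi=0$ almost everywhere. Since $\hat\mu(0)\ne0$, the entire function $\hat\varphi$ vanishes near the origin, so $\varphi=0$. This proves (a). Part (c) follows from injectivity and Rellich's theorem.

For (b), let $\rho$ be the density of $X_2-X_1$, which is continuous and positive. We have $\mathbb E|\tilde\varphi|^2=\int|\varphi|^2\rho-\|T\varphi\|_\mu^2$. Suppose $\|\varphi_l\|=1$ and $\mathbb E|\tilde\varphi_l|^2\to0$. Along a subsequence, $\varphi_l$ converges weakly to some $\varphi$ with $\tilde\varphi=0$. This $\varphi$ is constant, and it is zero because it has compact support. Compactness of $T$ gives $T\varphi_l\to0$. Then $\liminf\mathbb E|\tilde\varphi_l|^2\ge\min_D\rho>0$, a contradiction. ∎

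We measure perturbations in norms that include the mean field:

$$|v|_*^2=|v|^2+(\Sigma v)^2+\frac{|v|_1^2}{k},\qquad [b]^2=\frac1N\sum_i|b_i|_*^2,$$

$$[\varphi]_i^2=\|\varphi\|^2+\alpha_i^2\|T\varphi\|_\mu^2,\qquad[\varphi]^2=\frac1N\sum_i[\varphi]_i^2 .$$

### 3.2 Recoverability: coercivity of the linearized problem

The data do not change when $a$ is multiplied and $\Phi$ is divided by the same scalar. In the analysis we fix this scalar with the linear functional

$$\pi(\varphi)=\langle T\varphi,T\Phi^*\rangle_\mu/\|T\Phi^*\|_\mu^2 .$$

It satisfies $\pi(\Phi^*)=1$ and $|\pi(\varphi)|\le C\|T\varphi\|_\mu\le C\|\varphi\|$. With this choice, the mean-field parts of network and kernel perturbations are orthogonal.

**Proposition 6.** *Let $\varphi\in\mathcal H$ with $\pi(\varphi)=0$. Suppose that $a^*+b$ is nonnegative, or that $k=N-1$. Then*

$$\mathbb E\|\mathcal A(b,\Phi^*)+\mathcal A(a^*,\varphi)\|_n^2\ge c\,([b]^2+[\varphi]^2).$$

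*Proof.* Put $\varphi_{ij}=b_{ij}\Phi^*+a^*_{ij}\varphi$. By (4), Lemma 5(b) and $\pi(\varphi)=0$, the left side is at least

$$\frac1N\sum_i\Big(c\sum_j\|\varphi_{ij}\|^2+(\Sigma b_i)^2\|T\Phi^*\|_\mu^2+\alpha_i^2\|T\varphi\|_\mu^2\Big).$$

We have $|b_{ij}|=|\pi(\varphi_{ij})|\le C\|\varphi_{ij}\|$, and hence also $a_{ij}^*\|\varphi\|\le C\|\varphi_{ij}\|$. Thus $\sum_j\|\varphi_{ij}\|^2\ge c(|b_i|^2+\|\varphi\|^2)$.

It remains to control $|b_i|_1$. If $a^*+b\ge0$, then $b_i$ has at most $k$ negative entries, so

$$|b_i|_1\le\Sigma b_i+2\sqrt k\,|b_i|.$$

If $k=N-1$, then $|b_i|_1\le\sqrt k|b_i|$. ∎

The next result shows that (3) is optimal up to the logarithm.

**Proposition 7.** *Suppose some $\Phi\in\mathcal H$ has $\|\Phi\|_s<R\|\Phi\|$, and $Md<k-1+(p-1)/N$. For any positions, two distinct pairs satisfying Assumptions 2 and 3 produce the same noiseless data.*

*Proof.* Fix $k$ positions in each row. The admissible pairs with positive weights in these positions contain a manifold of dimension $N(k-1)+p-1>MNd$. By invariance of domain, no continuous map from this manifold to $\mathbb R^{MNd}$ is injective. ∎

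### 3.3 Finite sample estimates

Put $s'=(s+d/2)/2$. The following three lemmas are proved in Appendix A.

**Lemma 8 (Bilinear bounds).** *It is likely that, for all $b$ and all $\varphi\in\mathcal H$,*

$$\|\mathcal A(b,\varphi)\|_n\le C[b]\|\varphi\|_{s'},\qquad|\langle\xi,\mathcal A(b,\varphi)\rangle_n|\le C\sqrt{\frac{k\log(eN/k)}M}\,[b]\|\varphi\|_{s'}.$$

**Lemma 9 (The linearized problem).** *It is likely that, for all $b$ and all $\varphi\in\mathcal H$, the array $\ell=\mathcal A(b,\Phi^*)+\mathcal A(a^*,\varphi)$ satisfies*

$$\big|\|\ell\|_n^2-\mathbb E\|\ell\|_n^2\big|\le C\eta\,([b]^2+[\varphi]^2).$$

**Lemma 10 (The first step).** *It is likely that, for every admissible $w$, the error $\Delta=\Phi_0/\bar\alpha-\Phi^*$ satisfies*

$$\|T\Delta\|_\mu^2+\lambda\|\Delta\|_s^2\le C\lambda.$$

We record what Lemma 10 implies. We have $k\lambda\le\eta^2+\eta$. By Lemma 5(c), $[\Delta]^2\le\|\Delta\|^2+Ck\lambda$ is as small as we wish when $\eta_0$ is small. Also $|\pi(\Delta)|\le C\sqrt\lambda$ and $[\Phi^*]\le C\sqrt k$. Finally,

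$$\frac{\Phi_0}{\pi(\Phi_0)}-\Phi^*=\frac{\Delta-\pi(\Delta)\Phi^*}{1+\pi(\Delta)}.$$

So for any prescribed $\epsilon>0$, a small enough $\eta_0$ gives

$$R_0\le C,\qquad\Phi^*\in\mathcal K,\qquad\pi(\Phi_0)>0,\qquad[\Phi_0/\pi(\Phi_0)-\Phi^*]\le\epsilon. \tag{5}$$

### 3.4 Convergence of the iteration

The next argument is deterministic. It also applies when $\mathcal C$ is the space of all matrices, and it allows a reference network $\bar a\in\mathcal C$ other than $a^*$. Define

$$e=Y-\mathcal A(\bar a,\Phi^*),\qquad\ell=\mathcal A(b,\Phi^*)+\mathcal A(\bar a,\varphi),\qquad q=\mathcal A(b,\varphi).$$

A pair $(a,\Phi)$ with $\pi(\Phi)>0$ has *coordinates* $b=\pi(\Phi)a-\bar a$ and $\varphi=\Phi/\pi(\Phi)-\Phi^*$. They satisfy $\pi(\varphi)=0$ and $\mathcal A(a,\Phi)-Y=\ell+q-e$.

**Proposition 11.** *For every $K\ge1$ there is $r\in(0,1/2]$, depending only on $K,s,d$, with the following property. Suppose $[\bar a]\ge1/2$, $\Phi^*\in\mathcal K$ and $R_0\le K$. Suppose that, for all $b\in\mathcal C-\bar a$ and all $\varphi\in\mathcal H$ with $\pi(\varphi)=0$ and $\|\varphi\|_s\le3K$,*

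*(i) $[b]+[\varphi]\le K\|\ell\|_n$ and $\|\mathcal A(\bar a,\varphi)\|_n\le K[\varphi]$;*

*(ii) $\|q\|_n\le K[b]\|\varphi\|_{s'}$;*

*(iii) $|\langle e,\ell\rangle_n|+|\langle e,q\rangle_n|\le\varepsilon\|\ell\|_n+\|\ell\|_n^2/100$.*

*Suppose finally that $\pi(\Phi_0)>0$, and that $\varepsilon$ and $[\Phi_0/\pi(\Phi_0)-\Phi^*]$ are at most $r/(20K^2)$. Then the iterates exist. With $\gamma=1/(5K^4)$, their coordinates satisfy $[b_t]+[\varphi_t]<r$ and*

$$[b_t]^2+[\varphi_t]^2\le2K^2\big((1-\gamma/2)^t+300\varepsilon^2\big).$$

*Proof.* **The loss near $\Phi^*$.** Let $\mathcal U=\{\Phi\in\mathcal K:\pi(\Phi)>0,\ \|\varphi\|\le r\}$. On $\mathcal U$ we have $\|\varphi\|_s\le R_0(1+r)+R\le3K$. By interpolation, $\|\varphi\|_{s'}\le r^{1-s'/s}(3K)^{s'/s}$. Choose $r$ so that this is at most $1/(100K^2)$. Writing $x=\|\ell\|_n$, conditions (i)–(iii) give, on $\mathcal C\times\mathcal U$,

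$$\|q\|_n\le\frac x{100},\qquad|\langle e,\ell\rangle_n|+|\langle e,q\rangle_n|\le\frac{x^2}{50}+25\varepsilon^2. \tag{6}$$

The excess loss $\mathcal G=\mathcal E-\|e\|_n^2=\|\ell+q\|_n^2-2\langle e,\ell+q\rangle_n$ therefore satisfies

$$\tfrac12x^2-50\varepsilon^2\le\mathcal G\le2x^2+50\varepsilon^2. \tag{7}$$

**The iterates stay in $\mathcal U$.** Network steps have minimizers because $\mathcal C$ is polyhedral. Write $\mathcal G_t=\mathcal G(a_t,\Phi_t)$. Comparing $a_0$ with $\bar a/\pi(\Phi_0)$ gives

$$\mathcal G_0\le2K^2[\varphi_0]^2+50\varepsilon^2<\frac{r^2}{2K^2}-50\varepsilon^2 .$$

By (7) and (i),

$$(a,\Phi)\in\mathcal C\times\mathcal U\ \text{ and }\ \mathcal G(a,\Phi)\le\mathcal G_0\quad\Longrightarrow\quad[b]+[\varphi]<r. \tag{8}$$

The pair $(0,\Phi^*)$ has $[b]=[\bar a]\ge r$. Hence $\mathcal G(a,0)=\mathcal G(0,\Phi^*)>\mathcal G_0$ for every $a$.

Suppose $\Phi_t\in\mathcal U$ and $\mathcal G_t\le\mathcal G_0$. The set $S=\{\Phi\in\mathcal K:\mathcal G(a_t,\Phi)\le\mathcal G_0\}$ is closed and convex. It contains $\Phi_t$ and omits $0$. The set $S\cap\mathcal U$ is closed in $S$ because $\mathcal U\cup\{0\}$ is closed, and it is open in $S$ by (8). Thus $S\subset\mathcal U$.

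Since $a_t\ne0$, (8) bounds $\pi(\Phi)$ on $S$, so $S$ is compact. Hence $\Phi_{t+1}$ exists, it lies in $\mathcal U$, and $\mathcal G_{t+1}\le\mathcal G_0$. By induction, (8) applies to every iterate.

**Decrease of the loss.** Use the coordinates of $(a_t,\Phi_t)$. Optimality of $a_t$ in the direction of $\bar a/\pi(\Phi_t)$ gives

$$\langle\ell+q-e,\ \mathcal A(b,\Phi^*)+q\rangle_n\le0 .$$

Put $z=\mathcal A(\bar a,\varphi)+q$. Then $\|z\|_n\le2K^2x$, and (6) yields

$$\langle\ell+q-e,z\rangle_n\ge\langle\ell+q-e,\ell+2q\rangle_n\ge0.9x^2-50\varepsilon^2 .$$

The kernel $(1-\gamma)\Phi_t+\gamma\pi(\Phi_t)\Phi^*$ lies in $\mathcal K$. Using it in place of $\Phi_t$ changes the residual by $-\gamma z$. Together with (7), this gives

$$\mathcal G_{t+1}\le\mathcal G_t-\gamma x^2+100\gamma\varepsilon^2\le(1-\gamma/2)\mathcal G_t+125\gamma\varepsilon^2 .$$

As $\mathcal G_0\le1$, we get $\mathcal G_t\le(1-\gamma/2)^t+250\varepsilon^2$. Now apply (7) and (i). ∎

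**Theorem 12 (Convergence of ALS).** *Under Assumptions 1–3 and (3), with probability at least $1-\delta$, the following holds for all $t\ge0$ and every admissible $w$:*

$$\frac1N\|\hat a_t-a^*\|_F^2+\|\hat\Phi_t-\Phi^*\|^2\le C\Big(e^{-ct}+\sigma^2\,\frac{Nk\log(eN/k)+p}{MN}+\|w\|_n^2\Big).$$

*In particular, if $\sigma=0$ and $w=0$, the output converges linearly to $(a^*,\Phi^*)$.*

*Proof.* Take $\bar a=a^*$. By (4), $\mathbb E\|\mathcal A(a^*,\varphi)\|_n^2\le C[\varphi]^2$. So Proposition 6 and Lemma 9 give (i), and Lemma 8 gives (ii), for a constant $K\ge R_0$.

Let $\Pi$ be the orthogonal projection onto the range of $\mathcal A(a^*,\cdot)$. Since $\mathbb E\|\Pi\xi\|_n^2\le p/n$, it is likely that

$$|\langle\xi,\mathcal A(a^*,\varphi)\rangle_n|\le C\sqrt{p/n}\,[\varphi]\quad\text{for all }\varphi\in\mathcal H.$$

Lemma 8 bounds $\langle\xi,\mathcal A(b,\Phi^*)\rangle_n$ and $\langle\xi,q\rangle_n$. Cauchy–Schwarz bounds the terms with $w$, since $\|q\|_n\le C\|\ell\|_n$. Thus (iii) holds with

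$$\varepsilon^2=C\Big(\sigma^2\frac{k\log(eN/k)}M+\sigma^2\frac pn+\|w\|_n^2\Big).$$

This is small when $\eta_0$ is small, and (5) supplies the remaining hypotheses of Proposition 11. Finally,

$$\hat a_t=(a^*+b_t)/\theta_t,\qquad\hat\Phi_t=\theta_t(\Phi^*+\varphi_t),$$

where $\theta_t=\|a^*+b_t\|_F/\sqrt N$ satisfies $|\theta_t-1|\le[b_t]<1/2$. ∎

### 3.5 Learning the kernel at the known-network rate

Theorem 12 charges the kernel for the error in the weights. We now remove this charge. In this subsection $k=N-1$, and $\mathcal C$ is the space of all matrices, so the network step is ordinary least squares. The next lemma is proved in Appendix A.

**Lemma 13.** *Let $G$ have independent standard Gaussian off-diagonal entries, independent of the positions. With suprema over $\varphi\in\mathcal H$, $\|\varphi\|\le1$ and $\|b\|_F^2\le N$,*

$$\mathbb E\sup\|\mathcal A(G,\varphi)\|_n\le C\sqrt M\,\eta,\qquad\mathbb E\sup|\langle\xi,\mathcal A(b,\varphi)\rangle_n|\le C\eta .$$

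**Theorem 14.** *Suppose Assumptions 1–3 and (3) hold with $k=N-1$, and the network step is unconstrained. With probability at least $1-\delta$, for all $t\ge0$ and every admissible $w$,*

$$\Big\|\frac{\Phi_t}{\|\Phi_t\|}-\Phi^*\Big\|^2\le C\Big(e^{-ct}+\frac{\sigma^2p}{MN}+\|w\|_n^2\Big).$$

*Proof.* Work on the event of Lemma 9, which depends only on the positions. There $n\|\mathcal A(b,\Phi^*)\|_n^2\ge cM\|b\|_F^2$ for all $b$. Let $P$ be the orthogonal projection onto the range of $\mathcal A(\cdot,\Phi^*)$. Define $g$ by $\mathcal A(g,\Phi^*)=\sigma P\xi$, and take

$$\bar a=a^*+g,\qquad\text{so that}\qquad e=\sigma P^\perp\xi+w.$$

Given the positions, $g$ is centered Gaussian with covariance at most $C\sigma^2/M$ times the identity, and it is independent of $P^\perp\xi$.

Adding an independent centered Gaussian cannot decrease the expectation of a convex function. So Lemma 13 applies to $g$ and to $P^\perp\xi$. Also $[g]\le C\|P\xi\|_n$ and $\mathbb E\|P\xi\|_n^2\le N/M$. By Markov's inequality, outside three events of probability at most $\delta/20$ each,

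$$[g]\le C\eta,\qquad\|\mathcal A(g,\varphi)\|_n\le C\eta\|\varphi\|,\qquad|\langle P^\perp\xi,q\rangle_n|\le C\eta[b]\|\varphi\|$$

for all $b$ and $\varphi$. The first bound gives $[\bar a]\ge1/2$. The second transfers (i) from $a^*$ to $\bar a$, with $K$ doubled. Condition (ii) is unchanged.

For (iii), note that $\langle P^\perp\xi,\mathcal A(b,\Phi^*)\rangle_n=0$. The range of $\mathcal A(\bar a,\cdot)$ has dimension at most $p$ and is independent of $P^\perp\xi$ given the positions. So, outside one more such event,

$$|\langle P^\perp\xi,\mathcal A(\bar a,\varphi)\rangle_n|\le C\sqrt{p/n}\,[\varphi]\quad\text{for all }\varphi\in\mathcal H.$$

By the third bound, $\sigma|\langle P^\perp\xi,q\rangle_n|\le\|\ell\|_n^2/100$ for small $\eta_0$. Thus (iii) holds with $\varepsilon^2=C(\sigma^2p/n+\|w\|_n^2)$. Apply Proposition 11 and use $\|\Phi_t/\|\Phi_t\|-\Phi^*\|\le2\|\varphi_t\|$. ∎

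**Corollary 15 (Nonparametric rate).** *Suppose Assumption 1 holds and $\mu\in H^s$. Let $Y=\mathcal A(a^*,\Phi^\dagger)+\sigma\xi$, with $a^*$ and $\sigma$ as in Assumption 3. Let $\Phi^\dagger$ be any kernel supported in $D$ with $\|\Phi^\dagger\|=1$ and $\|\Phi^\dagger\|_s\le R$. If $M\ge CN\log^4(MN)$, there is a choice of $\mathcal H$, independent of $\Phi^\dagger$, such that with probability at least $1-2\delta$, for all $t\ge C\log(MN)$,*

$$\big\|\Phi_t/\|\Phi_t\|-\Phi^\dagger\big\|^2\le C\,(MN)^{-2s/(2s+d)} .$$

*Proof.* Take a compactly supported orthonormal multiresolution analysis of regularity greater than $s$. Let $P_J$ be its projection at the level $2^J\asymp n^{1/(2s+d)}$. Let $\mathcal H$ be spanned, in each coordinate, by the scaling functions of that level whose supports meet $D$. Then $p\asymp2^{Jd}\le C\sqrt n$, so (3) holds.

We have $\|P_Jf\|_s\le C\|f\|_s$ and $\|f-P_Jf\|\le C2^{-Js}\|f\|_s$ (Meyer, 1992, Chapter 2). Thus Assumption 2 holds for $\Phi^*=P_J\Phi^\dagger/\|P_J\Phi^\dagger\|$, after enlarging $D$, $R$ and $\kappa$ by constants. We run the algorithm with the enlarged $R$.

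Put $f=\Phi^\dagger-P_J\Phi^\dagger$ and $w=\mathcal A(a^*,f)$. Since $Tf(x)=\int f\,(I-P_J)\mu(x+\cdot)$, we have $\|Tf\|_\infty\le C2^{-2Js}$. Moreover $2^{-2Js}\le Cn^{-1/2}\le C/N$. By (4),

$$\mathbb E\|w\|_n^2\le C(2^{-2Js}+N2^{-4Js})\le C2^{-2Js}.$$

Apply Markov's inequality and then Theorem 14 to $Y/\|P_J\Phi^\dagger\|$. ∎

**Discussions**

- *Optimality of the rate.* For fixed $\sigma>0$ and large enough $R$, Corollary 15 is minimax optimal even when the network is revealed. Take the directed cycle. The Kullback–Leibler divergence between the data for two kernels is then at most $Cn\|\Phi-\Phi'\|^2/\sigma^2$, as in ordinary regression. The usual Fano argument applies (Tsybakov, 2009, Section 2.6). Its hypotheses have equal norms if signed bumps are placed outside the support of a fixed kernel.

- *Some regularity of $\Phi^*$ is necessary.* Suppose $\Phi^*$ is a single spline supported on a set of volume $O(1/p)$. With probability $1-O(M/p)$, it vanishes at every $X_2^m-X_1^m$ and $X_3^m-X_1^m$. The data then cannot tell whether agent 1 follows agent 2 or agent 3. So the threshold $k+p/N$ cannot hold uniformly over all of $\mathcal H$.

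- *Constants.* Positivity of $\mu$ is used only in Lemma 5, so the theorems hold for any bounded density that satisfies that lemma. The constants do not depend on $N$, $M$, $k$, $p$ or the network. They come from compactness arguments, are not explicit, and may be large.

## 4 Conclusion

Started from the complete graph, constrained alternating least squares recovers a network and its interaction kernel once the number of observations exceeds $Nk+p$ by a polylogarithmic factor. This establishes the sample size conjectured by Lang et al. (2024) for independent snapshots in fixed dimension, and improves on it for sparse networks. For trajectory data, the results apply to the initial time of each trajectory. We have not shown a further gain from later observation times, and we have not analyzed row normalization inside the loop.

## Appendix A. Detailed proofs of the lemmas

We use $\|\varphi\|_\infty\le C\|\varphi\|_s$ throughout, so $\Phi^*$ is bounded by a constant. Sorting the entries of a vector $v$ into blocks of size $k$ writes it as a sum of $k$-sparse vectors $v^{(l)}$ with

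$$\sum_l|v^{(l)}|\le|v|+|v|_1/\sqrt k\le2|v|_*. \tag{9}$$

### Proof of Lemma 8

For $\omega\in\mathbb R^d$, let $F_\omega$ be the $M\times N$ matrix with entries $e^{\mathrm i\omega\cdot X_j^m}$. Fourier inversion gives

$$\mathcal A(b,\varphi)_i^m=c_d\int\hat\varphi(\omega)\,e^{-\mathrm i\omega\cdot X_i^m}(F_\omega b_i)_m\,d\omega. \tag{10}$$

Put $Z_\omega=M^{-1/2}\sup_{|v|_*\le1}|F_\omega v|$. We have $|(\mathbb EF_\omega)v|\le\sqrt M|\Sigma v|$. The entries of $F_\omega-\mathbb EF_\omega$ are independent, centered and bounded. Apply Lemma 17 to its real and imaginary parts and use (9). This gives $\mathbb EZ_\omega^2\le C$ for every $\omega$. By (10), Minkowski's inequality and Cauchy–Schwarz,

$$\|\mathcal A(b,\varphi)\|_n\le C[b]\int|\hat\varphi|Z_\omega\,d\omega\le C[b]\|\varphi\|_{s'}\Big(\int\frac{Z_\omega^2\,d\omega}{(1+|\omega|^2)^{s'}}\Big)^{1/2}.$$

The last integral has bounded expectation because $s'>d/2$.

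For the noise, put $g_{ij}(\omega)=\sum_m\xi_i^me^{\mathrm i\omega\cdot(X_j^m-X_i^m)}$ and $W_{i,\omega}^2=\max_{|J|=k}\sum_{j\in J}|g_{ij}(\omega)|^2$. Conditioning on the positions gives $\mathbb E\exp(|g_{ij}|^2/(CM))\le2$. By Jensen's inequality,

$$\exp\Big(\frac{\mathbb EW_{i,\omega}^2}{CMk}\Big)\le\frac1k\sum_j\mathbb E\exp\Big(\frac{|g_{ij}|^2}{CM}\Big)\le\frac{2N}k .$$

So $\mathbb EW_{i,\omega}^2\le CMk\log(eN/k)$. By (9) and (10),

$$|\langle\xi,\mathcal A(b,\varphi)\rangle_n|\le\frac Cn\int|\hat\varphi|\sum_i|b_i|_*W_{i,\omega}\,d\omega\le\frac CM[b]\|\varphi\|_{s'}\Big(\int\frac{\frac1N\sum_iW_{i,\omega}^2}{(1+|\omega|^2)^{s'}}d\omega\Big)^{1/2}.$$

Markov's inequality, applied to the two integrals, finishes the proof. ∎

### Proof of Lemma 9

Write $u=\mathcal A(b,\Phi^*)$ and $v=\mathcal A(a^*,\varphi)$. Suprema are over $[b]\le1$ and $[\varphi]\le1$. By homogeneity and Markov's inequality, it suffices to prove

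$$\mathbb E\sup\big|\|u+v\|_n^2-\mathbb E\|u+v\|_n^2\big|\le C\eta .$$

Define $\beta_i\in\mathbb R^N$ by $\beta_{i0}=\Sigma b_i$ and $\beta_{ij}=b_{ij}$ for $j\ne i$. Then $|\beta_i|_1\le2\sqrt k|b_i|_*$. By (9), $\beta_i$ is a sum of $k$-sparse vectors whose norms add up to at most $3|b_i|_*$.

**Step 1: the term $\|u\|_n^2$.** We have

$$u_i^m=\beta_{i0}T\Phi^*(X_i^m)+\sum_{j\ne i}\beta_{ij}\tilde\Phi^*(X_i^m,X_j^m).$$

Condition on $X_i^m$ and apply Hoeffding's inequality. For any $\beta_i\in\mathbb R^N$, each coordinate of this expression has sub-Gaussian norm at most $C|\beta_i|$. Lemma 17 with sparsity $2k$, polarization, and a union bound over $i$ give

$$\mathbb E\sup\big|\|u\|_n^2-\mathbb E\|u\|_n^2\big|\le C\sqrt{kL/M}\le C\eta .$$

**Step 2: decoupling.** It remains to treat $Q=\langle2u+v,v\rangle_n$. Let $I$ be a set of agents, called *receivers*, and call the other agents *senders*. For $i\in I$ and $\theta\in\{1/2,2/3\}$, define

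$$U_i^m(x)=\beta_{i0}T\Phi^*(x)+\frac1{1-\theta}\sum_{j\notin I}b_{ij}\tilde\Phi^*(x,X_j^m),$$

$$V_i^m(x)=\alpha_iT\varphi(x)+\frac1{1-\theta}\sum_{j\notin I}a^*_{ij}\tilde\varphi(x,X_j^m),$$

$$Q^{I,\theta}=\frac1n\sum_m\sum_{i\in I}\big((2U_i^m+V_i^m)\cdot V_i^m\big)(X_i^m).$$

Expand $Q$ into mean-field and fluctuation terms. Let $Q_0$ collect the products of two fluctuation terms with the same index $j$. If $I$ contains each agent independently with probability $\theta$, then

$$\theta^{-1}\mathbb E_IQ^{I,\theta}=Q+\frac\theta{1-\theta}Q_0 .$$

Eliminating $Q_0$ gives $Q=4\,\mathbb E_IQ^{I,1/2}-\frac32\,\mathbb E_IQ^{I,2/3}$. So it suffices to fix $I$ and $\theta$, and to prove $\mathbb E\Omega\le C\eta$ for

$$\Omega=\sup|Q^{I,\theta}-\mathbb EQ^{I,\theta}|.$$

Let $\mathbb E'$ denote expectation given the positions of the senders.

**Step 3: the senders.** We have

$$\mathbb E'Q^{I,\theta}=\frac1N\sum_{i\in I}\frac1M\sum_m\big(2\langle U_i^m,V_i^m\rangle_\mu+\|V_i^m\|_\mu^2\big).$$

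Fix $i$ and equip $\mathcal H$ with the Hilbert norm $[\cdot]_i$. The nonnegative quadratic forms $\varphi\mapsto\|V_i^m\|_\mu^2$ are independent over $m$. Their mean has norm at most $C$. Each has norm at most $Ck$, by Lemma 5(a) and $|a_i^*|_1\le\sqrt k$. By Lemma 16, the expected maximum over $i$ of the deviation of their average is at most $C\sqrt{kL/M}$.

Next write $U_i^m=\sum_j\beta_{ij}z_j^m$, where $j$ ranges over $0$ and the senders. The functions $z_j^m$ are bounded by $C$. The function $z_0^m$ is deterministic, and otherwise $z_j^m$ depends only on $X_j^m$.

Consider the functional $\varphi\mapsto\langle z_j^m,V_i^m\rangle_\mu$. It is the sum of a mean-field term of norm at most $C$ and of terms of norm at most $Ca^*_{ij'}$, one for each sender $j'$. Its norm is therefore at most $C\sqrt k$. Given $z_j^m$, the terms with $j'\ne j$ are independent and centered, so its expected squared norm is at most $C$. By Lemma 16, the expected maximum over $i,j$ of the deviation of the average over $m$ is at most

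$$C\big(\sqrt{L/M}+\sqrt kL/M\big)\le C\sqrt{L/M}.$$

Multiply by $|\beta_i|_1\le2\sqrt k|b_i|_*$, average over $i$, and use Cauchy–Schwarz. Together the two estimates give

$$\mathbb E\sup|\mathbb E'Q^{I,\theta}-\mathbb EQ^{I,\theta}|\le C\sqrt{kL/M}\le C\eta. \tag{11}$$

**Step 4: the receivers.** From now on $U$ and $V$ denote the arrays $U_i^m(X_i^m)$ and $V_i^m(X_i^m)$, extended by zero for $i\notin I$. Put

$$\Theta=\sup(\|U\|_n+\|V\|_n),\qquad B=\sup\max_{m,i}|V_i^m| .$$

Let $\mathcal N(h)$ be the covering number, at radius $h$ in the maximum norm, of the set of pairs $(U,V)$. This set contains $0$ and has diameter at most $Cn$. We claim that

$$\log\mathcal N(h)\le C\,\frac{kNL^2+B^2L}{h^2},\qquad\mathbb EB^2\le C(k+pL). \tag{12}$$

The arrays $V$ form a linear image of a Euclidean ball. For them, Lemma 18(a) gives the bound $CB^2L/h^2$.

For $U$ we use Maurey's sampling argument. Put $t_i=\lfloor|\beta_i|_1/h\rfloor$, so that $\sum_it_i^2\le4kN/h^2$. If $t_i=0$, replace $\beta_i$ by zero. Otherwise $\beta_i/(2t_ih)$ is the mean of a random vector that is either zero or a signed coordinate vector. Replace this mean by an average of $t_i^2\lceil L\rceil$ independent copies. By Hoeffding's inequality, some realization changes every $U_i^m$ by at most $Ch$. The result is described by at most $CkNL/h^2$ symbols from an alphabet of size at most $CN^2$. This proves the first bound in (12).

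For the second bound, the mean-field part of $V_i^m$ is at most $C\sqrt k$. Given $X_i^m$, the remaining part is a sum of independent centered operators $(\mathcal H,\|\cdot\|)\to\mathbb R^d$. By Assumption 2, their Hilbert–Schmidt norms are at most $Ca^*_{ij}\sqrt p$. The norm of the sum has mean at most $C\sqrt p$. By the bounded differences inequality, it has sub-Gaussian norm at most $C\sqrt p$. Taking the maximum over $m,i$ proves (12).

Given the senders, the summands of $Q^{I,\theta}$ are independent. Consider the map $(U,V)\mapsto((2U_i^m+V_i^m)\cdot V_i^m)_{m,i}$ on our set. It is $C\sqrt n\,\Theta$-Lipschitz from the maximum norm to the Euclidean norm. Symmetrization, Lemma 18(b), (12) and Cauchy–Schwarz give

$$\mathbb E\sup|Q^{I,\theta}-\mathbb E'Q^{I,\theta}|\le\frac C{\sqrt n}\,\mathbb E\Big[\Theta\Big(1+\int_{n^{-1/2}}^{Cn}\sqrt{\log\mathcal N(h)}\,dh\Big)\Big]\le C\eta\,(\mathbb E\Theta^2)^{1/2}.$$

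The argument of Step 1 gives $\mathbb E\sup\|U\|_n^2\le C$. Taking $b=0$ gives $\sup\|V\|_n^2\le C+\Omega$. With (11) we obtain

$$\mathbb E\Omega\le C\eta\sqrt{1+\mathbb E\Omega}.$$

Since $\Omega$ is bounded and $\eta\le1$, it follows that $\mathbb E\Omega\le C\eta$. ∎

### Proof of Lemma 10

Write $A\varphi=\mathcal A(a^\circ,\varphi)$. Equip $\mathcal H$ with the Hilbert norm $\|\varphi\|_\lambda^2=\|T\varphi\|_\mu^2+\lambda\|\varphi\|_s^2$, and denote the dual norm by $\|\cdot\|_{\lambda*}$. Note that $\|\varphi\|_\infty^2\le C\lambda^{-1}\|\varphi\|_\lambda^2$.

**The empirical norm.** Relative to the form $\mathbb E\|A\varphi\|_n^2+\lambda\|\varphi\|_s^2$, the quadratic form of one snapshot has norm at most $C/\lambda$. Since $M\lambda\ge L^2$, Lemma 16 bounds the relative deviation of their average by $C/\sqrt L$, with probability at least $1-\delta/60$. For small $\eta_0$ this is at most $1/2$. By (4), we then have

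$$\|A\varphi\|_n^2+\lambda\|\varphi\|_s^2\ge\tfrac12\|\varphi\|_\lambda^2\qquad\text{for all }\varphi\in\mathcal H. \tag{13}$$

**The error due to the wrong graph.** Put $\beta=a^*/\bar\alpha-a^\circ$. Then $\sum_i|\beta_i|_1\le2N$ and $|\beta_i|_1\le2\sqrt N$, so $\sum_i|\beta_i|_1^2\le4N^{3/2}$. By Lemma 4, the functional

$$\zeta(\varphi)=\langle\mathcal A(\beta,\Phi^*),A\varphi\rangle_n$$

is an average of $M$ independent centered terms. In one snapshot, split $(A\varphi)_i$ into $T\varphi(X_i)$ and $\frac1{N-1}\sum_{j\ne i}\tilde\varphi(X_i,X_j)$. Let $\zeta'$ and $\zeta''$ be the corresponding parts of that snapshot's term.

The fluctuation average, as an operator $\mathcal H\to\mathbb R^d$, has expected squared Hilbert–Schmidt norm at most $C/(N\lambda)$. Also $|\mathcal A(\beta,\Phi^*)_i|\le C|\beta_i|_1$. Minkowski's inequality gives $\mathbb E\|\zeta''\|_{\lambda*}^2\le C/(N\lambda)$.

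The other part is $\zeta'=\frac1N\sum_{i\ne j}\beta_{ij}f(X_i,X_j)$, where $f(x,y)$ is the functional $\varphi\mapsto\Phi^*(y-x)\cdot T\varphi(x)$. Let $\tau_l$ be the singular values of $T:(\mathcal H,\|\cdot\|_s)\to L^2(\mu)$. This map is the composition of the inclusion into $L^2(D)$ and the operator of Lemma 5(a). The inclusion has Hilbert–Schmidt norm at most $C$, because point evaluations are uniformly bounded and $D$ has finite volume. Hence $\sum_l\tau_l\le C$, and

$$\mathbb E\|f(X_1,X_2)\|_{\lambda*}^2\le C\sum_l\frac{\tau_l^2}{\tau_l^2+\lambda}\le\frac C{\sqrt\lambda}.$$

Use the Hoeffding decomposition $f-\mathbb Ef=f_1(x)+f_2(y)+f_{12}(x,y)$. The second moments of $f_1$ and $f_{12}$ are at most $C/\sqrt\lambda$. Moreover $\|f_2\|_{\lambda*}\le C$, since $|\mathbb E[\Phi^*(y-X_1)\cdot T\varphi(X_1)]|\le C\|T\varphi\|_\mu$. By orthogonality within each of the three resulting sums,

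$$\mathbb E\|\zeta'-\mathbb E\zeta'\|_{\lambda*}^2\le\frac C{N^2}\Big(\frac{\sum_i|\beta_i|_1^2}{\sqrt\lambda}+\sum_j\Big(\sum_i|\beta_{ij}|\Big)^2\Big)\le C\Big(\frac1{\sqrt{N\lambda}}+1\Big).$$

Since $\lambda\ge1/M$ and $\lambda^2\ge1/n$, we conclude that

$$\mathbb E\|\zeta\|_{\lambda*}^2\le\frac CM\Big(1+\frac1{N\lambda}\Big)\le C\lambda.$$

**Conclusion.** The functional $\varphi\mapsto\langle\xi,A\varphi\rangle_n$ has expected squared dual norm at most $C/(n\lambda)\le C\lambda$. By Markov's inequality, this functional and $\zeta$ both have norm at most $C\sqrt\lambda$, with probability at least $1-\delta/30$.

Put $H^2=\|A\Delta\|_n^2+\lambda\|\Delta\|_s^2$. Testing the normal equation for $\Phi_0$ against $\Delta$ gives

$$H^2=\zeta(\Delta)+\bar\alpha^{-1}\langle\sigma\xi+w,A\Delta\rangle_n-\lambda\langle\Phi^*,\Delta\rangle_s\le C\sqrt\lambda\,H .$$

Here we used (13), $\bar\alpha\ge1$ and $\|w\|_n^2\le\kappa\lambda$. Thus $\|\Delta\|_\lambda^2\le2H^2\le C\lambda$. ∎

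### Proof of Lemma 13

For a set $S$ of triples $(m,i,j)$ with $i\ne j$, put

$$\Gamma(S)=\sup_{\varphi\in\mathcal H,\ \|\varphi\|\le1}\ \sum_S|\varphi(X_j^m-X_i^m)|^2.$$

Suppose the differences indexed by $S$ are independent, with densities bounded by $\|\mu\|_\infty$. Then Lemma 16 and Assumption 2 give $\Gamma(S)\le C(|S|+p(L+t))$ with probability at least $1-e^{-t}$.

This applies to the set $S_{ij}$ with $i,j$ fixed. It applies to the set $S_{mi}$ with $m,i$ fixed, after conditioning on $X_i^m$. It also applies when $m$ is free and $(i,j)$ ranges over a matching. The ordered pairs split into at most $2N$ matchings, and $pL\le n$. Therefore

$$\mathbb E\Gamma(S_{\rm all})\le CNn,\qquad\mathbb E\max_{i,j}\Gamma(S_{ij})\le Cn,\qquad\mathbb E\max_{m,i}\Gamma(S_{mi})\le C(N+pL).$$

The first supremum in the lemma is $n^{-1/2}$ times the norm of a matrix Gaussian series in the $G_{ij}$. Coefficient matrices with different $i$ occupy different rows. The variance parameter of Lemma 16 is therefore at most $\Gamma(S_{\rm all})+N\max\Gamma(S_{ij})$. The expected supremum is at most $C\sqrt{LN}\le C\sqrt M\eta$.

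The second supremum is $\sqrt N/n$ times the norm of the Gaussian series

$$\varphi\mapsto\Big(\sum_m\xi_i^m\cdot\varphi(X_j^m-X_i^m)\Big)_{i\ne j}.$$

In the same way, its variance parameter is at most $\Gamma(S_{\rm all})+dM\max\Gamma(S_{mi})$. The expected supremum is at most $C\sqrt{L(N^2+pL)/n}\le C\eta$. ∎

## Appendix B. Auxiliary lemmas

**Lemma 16** (Tropp, 2015, Theorems 6.1.1 and 4.1.1). *Let $S_l$ be independent centered $d_1\times d_2$ random matrices, with variance parameter*

$$v=\max\Big\{\Big\|\sum_l\mathbb ES_lS_l^\top\Big\|,\ \Big\|\sum_l\mathbb ES_l^\top S_l\Big\|\Big\}.$$

*If $\|S_l\|\le B$, then $\|\sum_lS_l\|\le\sqrt{2vt}+Bt$ with probability at least $1-(d_1+d_2)e^{-t}$. If each $S_l$ is a standard Gaussian multiple of a fixed matrix, then $\mathbb E\|\sum_lS_l\|\le\sqrt{2v\log(d_1+d_2)}$.*

When $S_l=Q_l-\mathbb EQ_l$ with $0\preceq Q_l\preceq BI$, we use $v\le B\|\sum_l\mathbb EQ_l\|$.

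**Lemma 17** (Vershynin, 2012, Remark 5.40, with a union bound over supports). *Let $z^1,\dots,z^M\in\mathbb R^N$ be i.i.d., and suppose $z^1\cdot v$ has sub-Gaussian norm at most $K|v|$ for all $v$. Put $\epsilon=(k\log(eN)+t)/M$. With probability at least $1-2e^{-t}$, every $k$-sparse unit vector $v$ satisfies*

$$\Big|\frac1M\sum_m(z^m\cdot v)^2-\mathbb E(z^1\cdot v)^2\Big|\le C_K(\sqrt\epsilon+\epsilon).$$

**Lemma 18.** *(a)* (Dual Sudakov inequality; Ledoux and Talagrand, 1991, Section 3.3.) *Let $\mathcal N(h)$ be the covering number of the Euclidean unit ball in a seminorm $\|\cdot\|_\bullet$, and let $g$ be a standard Gaussian vector. Then $h\sqrt{\log\mathcal N(h)}\le C\,\mathbb E\|g\|_\bullet$.*

*(b)* (Dudley's bound; Wainwright, 2019, Theorem 5.22.) *Let $F\subset\mathbb R^n$ be bounded and contain $0$, with Euclidean covering numbers $\mathcal N_F$. For independent random signs $\epsilon_l$ and any $h_0>0$,*

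$$\mathbb E\sup_{f\in F}\Big|\sum_l\epsilon_lf_l\Big|\le C\Big(\sqrt n\,h_0+\int_{h_0}^\infty\sqrt{\log\mathcal N_F(h)}\,dh\Big).$$
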